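# Four Orthogonal Attributions Disentangle Lossy Encoders of Generic Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concept discovery extracts a few features from an encoder that may have discarded most of what varies in its input. Guarantees based on orthogonal Jacobians, however, concern representations that retain every generating component. We prove a guarantee for encoders that are neither invertible nor linear in the components. Let the data come from a generic smooth generator with independent, possibly multi-dimensional mechanisms. Consider sufficiently smooth concepts whose input gradients are non-zero and tangent to the data manifold. If four or more such concepts have pairwise orthogonal gradients on the data, then at almost every image they respond to disjoint sets of ground-truth mechanisms. This holds for every latent density and any number of discarded components. Four is the exact threshold, since every analytic generator with at least three components locally admits three orthogonal but fully entangled concepts. The result is also stable. Under bounds on sufficiently many derivatives and a lower bound on the gradients, entanglement is at most a constant times the orthogonality defect to the power $1-\eta$, outside a latent set of prescribed small volume. Every $\eta>0$ is attainable, and $\eta=0$ is not.

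## 1 Introduction

An explanation in terms of concepts is reliable only if different concepts measure different things. Leemann et al. [1] proposed to read this off the encoder. If the generating mechanisms act independently on the image, then the attributions of the true concepts are orthogonal or even disjoint, and one can search for concepts with this property. The approach needs no decoder and tolerates correlated components. The guarantees in [1] and its successor [2] assume that the embedding is an invertible linear function of all ground-truth components.

A discriminative encoder has no reason to satisfy this assumption. It may distort some components and drop many others, and we rarely know how many there are. The discussion in [1] suggests that imposing the attribution criterion during training could make linearity unnecessary. Related methods already train several predictors to have orthogonal gradients, so that they will rely on different factors [3, 4]. Both raise the same question: *if a handful of nonlinear features have orthogonal attributions, must they be disentangled?*

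For generic generators and smooth features with on-manifold gradients, the answer depends on the number of features. It is no for two or three, and yes for four or more, regardless of what fraction of the components the features capture.

Our contributions are as follows. (1) We show that three orthogonal attributions can be fully entangled on a neighborhood of any point of any analytic generator with at least three components. (2) We prove that, for generic generators, four or more smooth concepts with non-zero, on-manifold gradients are orthogonal exactly when they use disjoint mechanisms. (3) We deduce that a largest such family on the whole latent space separates all mechanisms, provided there are at least four. (4) We prove a nearly linear, image-wise stability bound. It tolerates inexact orthogonality, off-manifold gradients and inexact mechanisms, and its exponent cannot be raised to one.

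## 2 Related work

**Concept discovery from attributions.** Disjoint attributions identify linearly encoded components [1]. Orthogonal attributions do so if the relative strengths of the mechanisms differ between two images [2]. The decoder-free method of Zheng et al. [5] also starts from a linear encoding of the full latent state. Such encodings can be derived under specific distributional models [6]. Ross et al. [3] and Teney et al. [4] diversify predictors through orthogonal input gradients, the latter with an explicit on-manifold constraint. Our theorems give conditions under which these criteria separate the generating factors.

**Identifiability from Jacobians.** Independent mechanism analysis (IMA) assumes that the generator's Jacobian has orthogonal columns [7]. Buchholz et al. [8] prove a local identifiability result for this class. Horan et al. [9] and Simon et al. [10] combine isometry and orthogonality, respectively, with independent components. Timilsina et al. [11] use block orthogonality together with several domains. Compositional and additive decoders are identifiable with dependent components [12, 13]. All of these compare models that account for the entire observation. To our knowledge, no earlier result derives disentanglement of a nonlinear, non-injective encoder from orthogonality of its gradients. Appendix A credits the geometric ideas that we use.

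## 3 Disentanglement without invertibility

We first set up the problem (Sec. 3.1). We then treat three concepts (Sec. 3.2) and four or more (Sec. 3.3).

### 3.1 Problem formalization

There are $K$ components $z\in\mathcal Z=[0,1]^K$ with distribution $p$. A *generator* is a smooth embedding $g:\mathcal Z\to\mathbb R^L$. Smooth or analytic maps on $\mathcal Z$ are understood to extend as such to a neighborhood. We call $G=J_g^\top J_g$ the *metric* of $g$ and $A=G^{-1}$ its *inverse metric*.

**Definition 3.1 (Independent mechanisms).** Fix a partition of the components into *mechanisms* $B_1,\dots,B_n$. The generator has independent mechanisms if $G(z)$, or equivalently $A(z)$, is block diagonal for this partition at every $z$.

The case $n=K$ is IMA. Larger blocks can describe objects or an unstructured background, and $n=1$ imposes no condition.

An *encoder* is a differentiable map $f:\mathbb R^L\to\mathbb R^m$. Its outputs are the *concepts*, and their input gradients $\nabla f_i(g(z))$ are the *attributions*. The outputs may, for example, be nonlinear heads on a frozen network. We write $h=f\circ g$, and $\nabla_bh_i$ for the gradient of $h_i$ in the components $B_b$. We allow $m\ll K$.

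**Definition 3.2 (Entanglement).** The entanglement at $z$ is
$$e(z)=\max_{i\ne j}\ \max_b\ |\nabla_bh_i(z)|\,|\nabla_bh_j(z)|.$$
The concepts are *disentangled at $z$* if $e(z)=0$, so that no mechanism affects two of them to first order.

We adopt the minimal-variation principle of [1] in pointwise form. The encoder is *minimal at $z$* if $\|J_f(g(z))\|_F$ is least among all encoders with the same $h$. Let $J_f^\perp$ be the part of $J_f$ whose rows are normal to the data manifold.

**Lemma 3.1 (Transfer).** *An encoder is minimal at $z$ if and only if $J_f^\perp=0$ there. Every smooth $h$ comes from a smooth encoder that is minimal everywhere. For every encoder,*
$$J_fJ_f^\top=J_hAJ_h^\top+J_f^\perp (J_f^{\perp})^\top .\tag{1}$$

**Proof idea.** The chain rule fixes the tangential part of $J_f$ and leaves the normal part free. See Appendix B.1.

A minimal encoder therefore has *orthogonal attributions* (OA) exactly where
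$$E_{ij}:=\nabla h_i^\top A\,\nabla h_j=0\qquad\text{for all }i\neq j.\tag{2}$$

Some generators must be excluded. If $A=I$, every rotation of $z$ solves (2). We use a notion of "almost every" in the spirit of prevalence [14].

**Definition 3.3 (Generic).** Let $\mathcal L$ be the space of symmetric block-diagonal matrices, and let $\mathcal A$ be the set of smooth positive definite maps $\mathcal Z\to\mathcal L$. A *random perturbation* of $A_0\in\mathcal A$ is
$$A(z)=A_0(z)+\sum_{\beta\in\mathbb N_0^K}\xi_\beta z^\beta .$$
Here the $\xi_\beta\in\mathcal L$ are independent, have Lebesgue densities, and satisfy $\|\xi_\beta\|\le c/\beta!$, where $c\exp(K)$ is below the least eigenvalue of $A_0$ on $\mathcal Z$. A statement holds for *generic* $A$ if it holds almost surely under every random perturbation of every $A_0$.

Since $c$ can be arbitrarily small, a generic statement holds on a $C^\infty$-dense subset of $\mathcal A$. This carries over to generators.

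**Proposition 3.1.** *Let $g$ have independent mechanisms and let $\mathcal D\subset\mathcal A$ be dense. There is an arbitrarily $C^\infty$-small map $w:\mathcal Z\to\mathbb R^{2K^2}$ such that the generator $(g,w)$ has its inverse metric in $\mathcal D$.*

**Proof idea.** We append faint oscillating pixels and adjust them with Nash's perturbation theorem. See Appendix B.7.

### 3.2 Three orthogonal attributions do not ensure disentanglement

**Theorem 3.1 (Three concepts).** *Let $K\ge3$, let $A$ be analytic, and let $z_0\in\mathcal Z$. Let $q_1,q_2,q_3\in\mathbb R^K$ be non-zero with $q_i^\top A(z_0)q_j=0$ for $i\ne j$. Then there is a smooth minimal encoder with three outputs that has OA on a neighborhood of $z_0$ and satisfies $\nabla h_i(z_0)=q_i$.*

**Proof idea.** For $m=3$, (2) consists of three equations in three unknown functions. It can be put in Cauchy–Kovalevskaya form. See Appendix B.2.

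We may choose the $q_i$ without zero entries. For any $p$ supported near $z_0$, the attributions are then exactly orthogonal on the data, although every concept depends on every component. Dropping one output gives the same failure for two concepts. Genericity does not help, because random perturbations of an analytic $A_0$ are analytic.

### 3.3 Four orthogonal attributions ensure disentanglement

**Theorem 3.2 (Four concepts).** *Let $K\ge4$. The following holds for generic $A$, and also for all $A$ in an open dense subset of $\mathcal A$.*

*Let $g$ have inverse metric $A$. Let $p$ give zero mass to every $C^1$ hypersurface, as any density does. Let $f$ be a $C^{4K+1}$ encoder with $m\ge4$ outputs that, at $p$-almost every $z$, is minimal and has non-zero attributions. Then $f$ has OA $p$-almost everywhere if and only if its concepts are disentangled $p$-almost everywhere.*

The exceptional set of metrics does not depend on $p$, $m$ or $f$. The encoder may thus be designed with full knowledge of the generator.

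**Proof idea.** We expand (2) to order $r$ at one point. Once $A$ is given, the equations leave only $O(r^{K-2})$ Taylor coefficients of four concepts free. They also obey a compatibility condition that involves four distinct indices. If two concepts share a mechanism, this condition places on the order of $r^K$ constraints on the Taylor coefficients of $A$. For $r=4K$, the constraints outnumber the free coefficients. See Appendices B.3–B.5.

**Corollary 3.1.** *Suppose that $f$ is as in Theorem 3.2 and has OA $p$-almost everywhere.*

1. *Necessarily $m\le n$.*
2. *If $h$ is analytic, there are pairwise disjoint sets of mechanisms such that, on all of $\mathcal Z$, each $h_i$ depends only on its own set.*
3. *Suppose that $m=n$, that $p$ has full support, and that no $\nabla h_i$ vanishes anywhere. Then $h_i(z)=\varphi_i(z_{B_{\pi(i)}})$ for a permutation $\pi$. If $n=K$, each $\varphi_i$ is strictly monotone.*

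The value $m=n$ is attained by taking one component from each mechanism. So if $n\ge4$, the number of mechanisms equals the largest possible number of orthogonal concepts. In the IMA case, invertibility of $h$ is a conclusion of part 3 and need not be assumed. For $n=1$, part 1 says that a generic unstructured generator admits no four such concepts at all.

## 4 Stable guarantees from approximately orthogonal attributions

Training does not produce exact orthogonality or exact minimality, and real mechanisms are not exactly independent. Fix a reference $A\in\mathcal A$. Let $g$ be any generator, with an inverse metric $A_g$ that need not be block diagonal. We collect the three errors in the *defect*
$$\omega(z)=\max_{i\ne j}\big|\langle\nabla f_i,\nabla f_j\rangle\big|+\|J_f^\perp\|_F^2+\|A_g(z)-A(z)\|,$$
where the derivatives of $f$ are taken at $g(z)$.

**Theorem 4.1 (Nearly linear stability).** *Let $K\ge4$ and let $A$ be generic. For $\eta\in(0,1)$, set $r=\lceil6K/\sqrt\eta\rceil$ and $R=\lceil2(r+1)/\eta\rceil$. For all $m\ge4$, $\Lambda\ge1$ and $\gamma>0$, there is a constant $C=C(A,\eta,m,\Lambda,\gamma)$ such that the following hold whenever $\|f\circ g\|_{C^{R+1}(\mathcal Z)}\le\Lambda$.*

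1. *Outside a subset of $\mathcal Z$ of volume at most $\gamma$, every $z$ with $\min_i|\nabla h_i(z)|\ge1/\Lambda$ satisfies*
$$e(z)\le C\,\omega(z)^{1-\eta}.$$
2. *If $\omega\le\varepsilon$ and $\min_i|\nabla h_i|\ge1/\Lambda$ on all of $\mathcal Z$, then $e\le C\varepsilon^{1-\eta}$ on all of $\mathcal Z$. If also $m=n$, there are a permutation $\pi$ and functions $\varphi_i$ with*
$$\sup_{z}\big|h_i(z)-\varphi_i(z_{B_{\pi(i)}})\big|\le C\varepsilon^{1-\eta}.$$

**Proof idea.** We carry out the count of Theorem 3.2 with covering numbers. The exponent lost is the ratio of free coefficients to constraints, which tends to zero as $r$ grows. A Remez inequality then passes from derivatives of the defect to its values. See Appendix B.6.

**Proposition 4.1 (The exponent is optimal).** *For every IMA generator with $K\ge4$ and every $R\ge1$, part 1 fails with $A=A_g$, $\eta=0$, $m=4$, $\gamma=1/2$ and some $\Lambda$.*

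**Proof idea.** A small, rapidly oscillating rotation of two concepts creates much more entanglement than defect. See Appendix B.7.

**Held-out images.** Suppose that $p$ has a density bounded by $\rho$. Fix $f$ and $\varepsilon$, and test on $N$ fresh images whether $\omega\le\varepsilon$ and the gradient lower bound hold. If these conditions fail on a set of mass above $\gamma$, all $N$ images pass with probability at most $\exp(-\gamma N)$. Otherwise, part 1 gives $e\le C\varepsilon^{1-\eta}$ on a set of mass at least $1-(1+\rho)\gamma$. The number of test images is independent of $K$ and $L$, although $C$ is not.

**Smoothed gradients.** The experiments of [1] mainly use SmoothGrad [15], which is the gradient of $f_\sigma(x)=\mathbb E f(x+\sigma\xi)$ with $\xi$ standard normal. If $f$ is measurable and $|f_i|\le1$, each derivative of $f_\sigma$ has a bound independent of $f$. For fixed $g$ and $\sigma$, Theorem 4.1 therefore applies to the smoothed concepts of all such encoders with one constant. This includes bounded ReLU networks of any size.

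## 5 Discussion and conclusion

**Implications for disentanglement during training.** For generic generators, an orthogonality constraint on four or more smooth, minimal concepts replaces both the linearity and the invertibility assumed in [1, 2]. The same constraint on two predictors gives no such guarantee. If two auxiliary heads can be added so that all four meet the hypotheses of Theorem 3.2, the original pair is provably disentangled.

**Limitations.** Control of off-manifold gradients is necessary. If $L\ge K+m$, any smooth $h$ can be given OA by choosing normal parts with Gram matrix $cI-J_hAJ_h^\top$ in (1), for large $c$ (cf. [16]). Measuring $J_f^\perp$ requires the tangent spaces of the data.

Genericity excludes IMA generators in which each pixel depends on a single component. Their metric becomes the identity after reparametrizing each component, so they call for the disjointness criterion of [1].

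For $m<n$, one concept may combine several mechanisms. Without analyticity, the assignment may also vary across $\mathcal Z$. Our constants are not explicit, and the required smoothness grows with $K$. We do not analyze optimization.

**Conclusion.** For generic generators and smooth, minimal encoders, orthogonal attributions guarantee disentanglement even when most components have been discarded. The guarantee begins at exactly four concepts and degrades almost linearly with the defect.

## A Additional related work

**Orthogonal coordinates.** For $m=K$, solutions of (2) with non-zero gradients are orthogonal coordinates. These exist locally for every smooth metric in dimension three [17], and Theorem 3.1 adapts the classical analytic argument to $K>3$. From dimension four on, curvature obstructs them (see [18]). That obstruction uses a full coordinate frame, which a lossy encoder does not provide. The operator $\mathcal C$ below is the four-index Saint-Venant compatibility condition of linear elasticity. Linearized orthogonality equations also underlie [8].

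**Generic rigidity.** Counting Taylor coefficients is an established way to exclude solutions of overdetermined systems, as in [19]. In our setting, infinite-dimensional families of disentangled solutions exist whenever $n\ge4$, and the count has to separate them from all others. Deriving almost-sure Hölder bounds from coverings and the Borel–Cantelli lemma follows the pattern of [20].

## B Proofs

We write $j^rF(z)$ for the Taylor polynomial of degree $r$ of $F$ at $z$. The norm of a polynomial is the Euclidean norm of its coefficients. Let $\mathcal H_s$ be the space of homogeneous polynomials of degree $s$ in $K$ variables, and let $d_s=\dim\mathcal H_s$, with $d_{-1}=0$.

### B.1 Transfer lemma

The orthogonal projector onto the tangent space is $P=J_gAJ_g^\top$. Since $J_fJ_g=J_h$, the tangential part $J_fP=J_hAJ_g^\top$ depends only on $h$. With $J_f^\perp=J_f(I-P)$, we obtain (1) and
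$$\|J_f\|_F^2=\|J_fP\|_F^2+\|J_f^\perp\|_F^2 .$$
Let $\operatorname{pr}$ be the nearest-point projection onto a slight extension of $g(\mathcal Z)$. It is smooth near $g(\mathcal Z)$, and its derivative on $g(\mathcal Z)$ is $P$. Thus $h\circ g^{-1}\circ\operatorname{pr}$, cut off away from the data, has the same values on the data and no normal part. Both remaining claims follow. ∎

### B.2 Theorem 3.1 (three concepts)

Choose $\xi\in\mathbb R^K$ with $c_i:=\xi^\top A(z_0)q_i\ne0$ for $i=1,2,3$. Take affine coordinates $(\tau,y)$ centered at $z_0$ with $\tau=\xi^\top(z-z_0)$. At $z_0$ and $\nabla h_i=q_i$, the functions $(E_{23},E_{13},E_{12})$ vanish. Their Jacobian with respect to $(\partial_\tau h_1,\partial_\tau h_2,\partial_\tau h_3)$ is
$$\begin{pmatrix}0&c_3&c_2\\c_3&0&c_1\\c_2&c_1&0\end{pmatrix},$$
with determinant $2c_1c_2c_3\ne0$. By the analytic implicit function theorem, (2) is locally equivalent to $\partial_\tau h=\Phi(\tau,y,\partial_yh)$ with $\Phi$ analytic.

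The Cauchy–Kovalevskaya theorem gives a local solution with $h_i=q_i^\top(z-z_0)$ on $\{\tau=0\}$. Its gradients at $z_0$ are the $q_i$. Extend it smoothly from a smaller neighborhood and apply Lemma 3.1. ∎

### B.3 The top-order operator

From now on, $K\ge4$. In linear coordinates $y_1,\dots,y_K$, write $D_i=\partial/\partial y_i$. For $s\ge1$, define $\mathcal S_s:\mathcal H_{s+1}^4\to\mathcal H_s^6$ and $\mathcal C:\mathcal H_s^6\to\mathcal H_{s-2}$ by
$$(\mathcal S_sv)_{ij}=D_iv_j+D_jv_i\qquad(1\le i<j\le4),$$
$$\mathcal CT=D_3D_4T_{12}+D_1D_2T_{34}-D_2D_4T_{13}-D_1D_3T_{24}.$$

**Lemma B.1.**

(a) *$\mathcal C\mathcal S_s=0$.*

(b) *$k_s:=\dim\ker\mathcal S_s$ is at most $12$ times the number of monomials of degree $s+1$ in $K-2$ variables.*

(c) *Let $s\ge2$ and let $(c_{ij})$ be constants with $c_{12}\ne0$. The map $\varphi\mapsto\mathcal C\big((c_{ij}\varphi)_{ij}\big)$ from $\mathcal H_s$ to $\mathcal H_{s-2}$ has a right inverse of norm at most $C(K,s)/|c_{12}|$.*

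*Proof.* (a) For $T=\mathcal S_sv$, the two added terms sum to $\sum_{i\le4}\big(\prod_{j\le 4,\,j\ne i}D_j\big)v_i$. So do the two subtracted terms.

(b) For $T=\mathcal S_sv$ and distinct $i,j,k\le4$,
$$2D_jD_kv_i=D_kT_{ij}+D_jT_{ik}-D_iT_{jk}.$$
If $T=0$, each monomial of $v_i$ therefore omits at least two of the three variables $y_j$ with $j\le4$ and $j\ne i$. There are four choices of $i$ and three choices of the omitted pair.

(c) The map is $Q(D)$, where
$$Q(y)=c_{12}y_3y_4+c_{34}y_1y_2-c_{13}y_2y_4-c_{24}y_1y_3 .$$
Note that $|Q|\ge|c_{12}|$. For the inner product $\langle\varphi,\psi\rangle=\varphi(D)\psi$ on each $\mathcal H_s$, the adjoint of $Q(D)$ is multiplication by $Q$. This is injective, so $Q(D)$ is onto. By compactness, its least singular value is bounded below over all quadratic forms with $|Q|=1$. Rescaling gives the claim. ∎

### B.4 Few metrics admit entangled solutions

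Fix $r\ge4K$ and put
$$U=5K+\sum_{s=1}^rk_s,\qquad V=\sum_{s=1}^rd_{s-2}=\binom{r+K-2}{K},\qquad\alpha=1-\frac{15K^2}{r^2}>0 .$$
Here $U$ counts free parameters and $V$ counts constraints. By Lemma B.1(b),
$$U\le5K+12\left[\binom{r+K-1}{K-2}-(K-1)\right]\le12\binom{r+K-1}{K-2}.$$
Since $\frac{r+K-1}{r+1}<\frac54$ and $\frac{K-1}{r-1}\le\frac Kr$, it follows that
$$\frac UV\le\frac{12K(K-1)(r+K-1)}{(r+1)r(r-1)}<\frac{15K^2}{r^2}=1-\alpha.\tag{3}$$

Let $\mathcal J$ be the space of $\mathcal L$-valued polynomials of degree at most $r$, and let $\Delta=\dim\mathcal J$. Consider pairs $(a,h)$, where $a\in\mathcal J$ and $h=(h_1,\dots,h_4)$ is a polynomial map of degree at most $r+1$ with $h(0)=0$. Write $q_i=\nabla h_i(0)$ and $E_{ij}=\nabla h_i^\top a\nabla h_j$ for $i<j$. For $\Lambda\ge1$ and $t,\delta\in(0,1]$, let $\mathcal B(\Lambda,t,\delta)$ be the set of all $a$ for which some $h$ satisfies
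$$|a|,|h|\le\Lambda,\qquad a(0)\succeq I/\Lambda,\qquad \min_i|q_i|\ge1/\Lambda,\qquad|j^rE(0)|\le\delta,\qquad e(0)\ge t.\tag{4}$$

**Lemma B.2.** *There are $C$ and $\delta_0>0$, depending only on $K,r,\Lambda$, such that for $\delta\le\delta_0$ the set $\mathcal B(\Lambda,t,\delta)$ is covered by at most*
$$C\,\delta^{K-\Delta}\,\delta^{V-U}\,t^{-V}$$
*cubes of side $\delta$.*

*Proof.* After relabeling the concepts, we may assume that $|q_1^b||q_2^b|\ge t$ for some $b$. Here $q_i^b$ is $q_i$ with its entries outside $B_b$ set to zero. We cover the set of all such pairs $(a,h)$ satisfying (4), one degree at a time, and then project to $a$.

Superscripts $(s)$ denote homogeneous parts. Call $(a^{(s)},h^{(s+1)})$ the variables of *level* $s$. Level $0$ is covered by $C\delta^{-\dim\mathcal L-4K}$ cubes.

Let $1\le s\le r$. Fix a cube for the levels below $s$ that contains the truncation of an admissible pair. Use that pair as a reference, and let $q_i$ and $a(0)$ denote its values.

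*Coordinates.* The matrix $(q_i^\top a(0)q_j)_{ij}$ has diagonal entries at least $\Lambda^{-3}$ and off-diagonal entries at most $\delta$ in absolute value. For small $\delta_0$, the vectors $X_i=a(0)q_i$ are therefore bounded and uniformly linearly independent. Complete them by an orthonormal basis of their orthogonal complement. This gives linear coordinates in which $D_i$ is the derivative along $X_i$ for $i\le4$. The change of coordinates and its inverse are bounded by $C$.

*The equation at level $s$.* The polynomial $E_{ij}^{(s)}$ is the sum of the terms $(\nabla h_i^{(s_1+1)})^\top a^{(s_2)}\nabla h_j^{(s_3+1)}$ with $s_1+s_2+s_3=s$. Only three of these terms involve level $s$. All variables are bounded, so replacing the lower levels by their reference values changes $E^{(s)}$ by at most $C\delta$. Every admissible pair above our cube thus satisfies
$$\big|\mathcal S_sh^{(s+1)}+\mathcal Ta^{(s)}+F\big|\le C\delta,\qquad(\mathcal Ta^{(s)})_{ij}:=q_i^\top a^{(s)}q_j,\tag{5}$$
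where $F$ depends only on the reference pair.

*Covering $a^{(s)}$.* Let $s\ge2$. Applying $\mathcal C$ to (5) eliminates $h^{(s+1)}$ by Lemma B.1(a), and leaves
$$|\mathcal C\mathcal Ta^{(s)}+\mathcal CF|\le C\delta .$$
Consider the matrix
$$M=\frac{q_1^b(q_2^b)^\top+q_2^b(q_1^b)^\top}{2|q_1^b||q_2^b|}.$$
It is supported on one diagonal block, so it lies in $\mathcal L$. It also satisfies $\|M\|_F\le1$ and $q_1^\top Mq_2\ge t/2$. Apply Lemma B.1(c) to inputs of the form $\varphi M$, with $c_{ij}=q_i^\top Mq_j$. This shows that $\mathcal C\mathcal T$ has a right inverse of norm at most $C/t$.

Hence $a^{(s)}$ lies within $C\delta/t$ of a fixed affine subspace of codimension $d_{s-2}$. Since it is bounded, it ranges over at most
$$C\,\delta^{-(d_s\dim\mathcal L-d_{s-2})}\,t^{-d_{s-2}}$$
cubes. For $s=1$, this count holds trivially.

*Covering $h^{(s+1)}$.* Once the cube of $a^{(s)}$ is fixed, (5) confines $h^{(s+1)}$ to within $C\delta$ of a translate of $\ker\mathcal S_s$. This takes at most $C\delta^{-k_s}$ cubes.

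Multiplying over all levels gives $C\delta^{-(\Delta-V+4K+\sum_sk_s)}t^{-V}$ cubes. This is the claimed number, because $4K+\sum_sk_s=U-K$. ∎

**Proposition B.1.** *For generic $A$, the following holds for all $r\ge4K$ and $\Lambda\ge1$. There is a constant $C$ such that*
$$e(z)\le C\,|j^rE(z)|^{\alpha}\tag{6}$$
*for every $z\in\mathcal Z$ and every $C^{r+1}$ map $h$ with four outputs that satisfies $|j^{r+1}h(z)|\le\Lambda$ and $\min_i|\nabla h_i(z)|\ge1/\Lambda$.*

*Proof.* Fix $r$ and condition on all $\xi_\beta$ with $|\beta|>r$. Then $A=A_1+W$, where $A_1$ is a fixed smooth map and $W$ has a density on a bounded subset of $\mathcal J$. For each $z$, the map $W\mapsto j^rA(z)$ is an affine bijection of $\mathcal J$ with determinant one. The map $z\mapsto j^rA(z)$ is Lipschitz, uniformly in $W$.

Take a $\delta$-net of $\mathcal Z$ with $C\delta^{-K}$ points. If $j^rA(z)\in\mathcal B(\Lambda,t,\delta)$ for some $z$, then $j^rA(z')$ lies within $C\delta$ of this set for some net point $z'$. By Lemma B.2, the set of such $W$ has volume at most
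$$C\,\delta^{-K}\cdot\delta^{\Delta}\cdot\delta^{K-\Delta}\delta^{V-U}t^{-V}=C\,\delta^{V-U}t^{-V}.$$
Put $\delta=2^{-k}$ and $t=\delta^\alpha$. The bound becomes $C2^{-k((1-\alpha)V-U)}$, which is summable by (3). By the Borel–Cantelli lemma, almost every $W$ has the following property. For each integer $\Lambda$ there is a $k_0$ such that
$$j^rA(z)\notin\mathcal B(\Lambda,2^{-k\alpha},2^{-k})\qquad\text{for all }z\in\mathcal Z\text{ and }k\ge k_0 .$$

Enlarge $\Lambda$ to an integer that also bounds $j^rA$ and $A^{-1}$ on $\mathcal Z$. Let $z$ and $h$ be as in the statement, and put $\theta=|j^rE(z)|$. Both $\theta$ and $e(z)$ are unchanged if we replace $A$ and $h$ by their Taylor polynomials of degrees $r$ and $r+1$ and subtract $h(z)$. Thus $e(z)<2^{-k\alpha}$ for every $k\ge k_0$ with $\theta\le2^{-k}$.

If $\theta\le2^{-k_0}$, this gives $e(z)\le2\theta^\alpha$, including the case $\theta=0$. Otherwise, $e(z)\le\Lambda^2\le\Lambda^22^{k_0}\theta^\alpha$. Intersecting over the countably many $r$ completes the proof. ∎

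### B.5 Theorem 3.2 (four concepts) and Corollary 3.1

Take $r=4K$. We first show that the following property holds both generically and on an open dense set:

$(\ast)$ If four $C^{r+1}$ functions have non-zero gradients at $z\in\mathcal Z$ and $j^rE(z)=0$, then $e(z)=0$.

For generic $A$, this follows from (6).

For the open dense set, let $\Sigma\subset\mathcal J$ consist of all $a$ with $a(0)\succ0$ for which some polynomial $h$ of degree at most $r+1$ has non-zero $q_i$, $j^rE(0)=0$ and $e(0)>0$. The set $\Sigma$ is semialgebraic by the Tarski–Seidenberg theorem. It is contained in
$$\bigcup_{\Lambda\in\mathbb N}\ \bigcap_{\delta}\ \mathcal B(\Lambda,1/\Lambda,\delta).$$
By Lemma B.2, its Hausdorff dimension is at most $\Delta-K-(V-U)<\Delta-K$. A semialgebraic set has the same dimension as its closure.

Consider the set of $A\in\mathcal A$ with $j^rA(z)\notin\overline\Sigma$ for all $z$. Its members satisfy $(\ast)$, and it is open because $\mathcal Z$ is compact. Given any $A$, the polynomials $W\in\mathcal J$ for which $j^r(A+W)$ meets $\overline\Sigma$ form the image of $\mathcal Z\times\overline\Sigma$ under a smooth map. This image has dimension below $\Delta$, so the set is also dense.

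*Proof of Theorem 3.2.* If $e(z)=0$, then (2) holds at $z$ because $A$ is block diagonal. Minimality and (1) then give OA.

Conversely, assume OA $p$-almost everywhere. By (1), at $p$-almost every point all $E_{ij}$ vanish and all $\nabla h_i$ are non-zero. Suppose that $E_{ij}(z)=0$ but $j^rE_{ij}(z)\ne0$. Considering a non-zero derivative of lowest order shows that, for some multi-index with $|\beta|<r$, the point $z$ lies in
$$\{\partial^\beta E_{ij}=0,\ \nabla\partial^\beta E_{ij}\ne0\}.$$
These finitely many sets are $C^1$ hypersurfaces, so they are $p$-null. Hence $j^rE=0$ holds $p$-almost everywhere. Each pair of concepts belongs to a set of four, and $(\ast)$ gives $e=0$. ∎

*Proof of Corollary 3.1.* (1) At almost every $z$, the $m$ sets $\{b:\nabla_bh_i(z)\ne0\}$ are non-empty and pairwise disjoint.

(2) The analytic function $|\nabla_bh_i|^2|\nabla_bh_j|^2$ vanishes $p$-almost everywhere. As above, the zero set of a non-zero analytic function lies in countably many hypersurfaces. So the product vanishes identically, and hence so does one of its factors.

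(3) By continuity, $e=0$ everywhere. The $n$ sets in (1) are then distinct singletons at every $z$, so they define a permutation. Non-zero blocks stay non-zero nearby, so this permutation is locally constant and hence constant. Since $\mathcal Z$ is a cube, $h_i$ depends only on $z_{B_{\pi(i)}}$. A function of one variable with non-vanishing derivative is strictly monotone. ∎

### B.6 Theorem 4.1 (stability)

We use the Remez inequality of Brudnyi and Ganzburg [21]. If $P$ is a real polynomial of degree at most $R$ and $S\subset[0,1]^K$ has positive volume, then
$$\sup_{[0,1]^K}|P|\le\left(\frac{4K}{\operatorname{vol}S}\right)^R\sup_S|P| .$$

**Lemma B.3.** *Let $r+1<R$ and $\|F\|_{C^R(\mathcal Z)}\le1$. Then $|j^rF|\le C\|F\|_\infty^{1-r/R}$ everywhere, with $C=C(K,R)$. For each $\gamma>0$, there is also a constant $C'=C'(K,R,\gamma)$ such that*
$$|j^rF(z)|\le C'\,|F(z)|^{1-(r+1)/R}$$
*outside a set of volume at most $\gamma$.*

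*Proof.* For $\varepsilon\in(0,1]$, divide $\mathcal Z$ into cubes of side $\ell=1/\lceil\varepsilon^{-1/R}\rceil$, so that $\varepsilon^{1/R}/2\le\ell\le\varepsilon^{1/R}$. Rescale one of them to the unit cube. By Taylor's theorem, the rescaled $F$ is within $C\varepsilon$ of a polynomial $P$ of degree below $R$, in the $C^r$ norm.

For the first claim, take $\varepsilon=\|F\|_\infty$, which we may assume is positive. Then $\sup|P|\le C\varepsilon$, and hence $\|P\|_{C^r}\le C\varepsilon$. Scaling back costs a factor of at most $\ell^{-r}$.

For the second claim, define
$$S(\varepsilon,\kappa)=\{z:\ |F(z)|\le\varepsilon,\ \ |j^rF(z)|>\kappa\,\varepsilon^{1-r/R}\}.$$
Let $\kappa$ exceed a sufficiently large constant. If a cube meets this set, its polynomial satisfies $\sup|P|\ge\kappa\varepsilon/C$. On the part of the cube inside the set, $|P|\le C\varepsilon$. By the Remez inequality, that part has relative volume at most $C\kappa^{-1/R}$. Summing over cubes gives $\operatorname{vol}S(\varepsilon,\kappa)\le C\kappa^{-1/R}$.

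The union of the sets $S(2^{-k},\lambda2^{k/R})$ over $k\ge0$ thus has volume at most $C\lambda^{-1/R}$. This is at most $\gamma$ for large $\lambda$. Outside the union, $|j^rF(z)|\le\lambda2^{-k(1-(r+1)/R)}$ whenever $|F(z)|\le2^{-k}$. Take the largest such $k$, or let $k\to\infty$ if $F(z)=0$. ∎

*Proof of Theorem 4.1.* Define $E_{ij}$ with the reference $A$. Identity (1) for $A_g$ gives $|E_{ij}(z)|\le C\omega(z)$. We also have $\|E_{ij}\|_{C^R}\le C$.

(1) Apply Lemma B.3 to each normalized $E_{ij}$, with exceptional volume $\gamma/m^2$. Then apply (6) to each set of four concepts. Outside a set of volume at most $\gamma$, every $z$ that meets the gradient bound satisfies
$$e(z)\le C\max_{i\ne j}|E_{ij}(z)|^{\alpha(1-(r+1)/R)} .$$
Our choices give $r\ge4K$, $\alpha\ge1-\eta/2$ and $(r+1)/R\le\eta/2$. The exponent is therefore at least $1-\eta$. Since the $E_{ij}$ are bounded, part 1 follows.

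(2) The first claim of Lemma B.3 gives $t:=\sup_ze(z)\le C\varepsilon^{1-\eta}$ in the same way.

Now let $m=n$ and $\kappa=1/(2\Lambda\sqrt n)$. If $t\ge\kappa^2$, take $\varphi_i=0$ and enlarge $C$. Otherwise, call mechanism $b$ *dominant* for $h_i$ at $z$ if $|\nabla_bh_i(z)|>\kappa$. Every concept has a dominant mechanism, and no mechanism is dominant for two concepts. Dominance thus defines a permutation $\pi$, which is locally constant and hence constant. For $j\ne i$, we get $|\nabla_{\pi(j)}h_i|\le t/\kappa$ on $\mathcal Z$.

Define $\varphi_i$ by setting all components outside $B_{\pi(i)}$ to zero in $h_i$. Integration along a segment gives $|h_i-\varphi_i|\le Kt/\kappa$. ∎

### B.7 Propositions 3.1 and 4.1

*Proof of Proposition 3.1.* A map is *free* if its first and second partial derivatives are linearly independent at every point. We use Nash's perturbation theorem [22, 23]: on a closed manifold, the map $w\mapsto J_w^\top J_w$ sends every $C^\infty$-neighborhood of a free embedding onto a neighborhood of its metric.

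On the torus $(\mathbb R/2\pi\mathbb Z)^K\supset\mathcal Z$, let $w_0$ list the pairs $(\cos\xi^\top z,\sin\xi^\top z)$. Here $\xi$ ranges over the $K^2$ vectors $\mathbf e_k$ and $\mathbf e_k\pm\mathbf e_l$ with $k<l$. This is an embedding with metric $(2K-1)I$.

It is also free. A linear relation among its first and second derivatives yields a linear form and a quadratic form that vanish at all these $\xi$. Both forms must then be zero.

Fix a small $\varepsilon>0$. Choose $A'\in\mathcal D$ such that $A'^{-1}-G$ is as close as needed to $\varepsilon^2(2K-1)I$. Extend the discrepancy to the torus by a continuous extension operator. Nash's theorem gives a map $w$ near $\varepsilon w_0$ whose metric on $\mathcal Z$ is $A'^{-1}-G$. The generator $(g,w)$ then has metric $A'^{-1}$. ∎

*Proof of Proposition 4.1.* Write $A=\operatorname{diag}(a_1,\dots,a_K)$ and $\psi=\lambda(z_1+z_2)$. Take the minimal encoder with
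$$h_1=z_1+\lambda^{-R-1}a_1\sin\psi,\qquad h_2=z_2-\lambda^{-R-1}a_2\sin\psi,\qquad h_3=z_3,\qquad h_4=z_4 .$$
As $\lambda\to\infty$, the $C^{R+1}$ norm stays bounded and $|\nabla h_i|\to1$ uniformly.

In $E_{12}$, the two terms $\pm\lambda^{-R}a_1a_2\cos\psi$ cancel. What remains is $O(\lambda^{-R-1}+\lambda^{-2R})$. The other $E_{ij}$ are $O(\lambda^{-R-1})$, because $\psi$ does not depend on $z_3$ or $z_4$. Hence $\omega=O(\lambda^{-R-1})$.

On the set $\{|\cos\psi|\ge1/2\}$, whose volume tends to $2/3$, we have
$$e\ge|\partial_2h_1|\,|\partial_2h_2|\ge c\,\lambda^{-R}$$
for some $c>0$ and all large $\lambda$. So no constant $C$ gives $e\le C\omega$ outside a set of volume $1/2$. ∎
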